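# Domination by small subsamples for nondegenerate roots of randomized estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\psi(x,\theta)\in\mathbb R^d$ be $C^1$ in a $d$-dimensional parameter $\theta$. Give the $n\ge 7d$ terms of the equation $\sum_i\psi(x_i,\theta)=0$ independent random weights in $[1/2,3/2]$, with densities at most $1/\tau$. The mean counting measure of the nondegenerate roots is shown to be at most $\tau^{-d}(n/d)^{22d}$ times that for a randomly weighted subsample of only $7d$ terms. For i.i.d. data this yields a Vapnik-Chervonenkis inequality, holding at all nondegenerate roots at once, for any bounded measurable function of observation and parameter. The expected number $N$ of nondegenerate roots for $7d$ observations takes the place of entropy conditions. No convexity, moments or bounds on derivatives are assumed. A version for unweighted equations holds if sums of scores have bounded densities, at roots where the scores meet a rank and size condition. Examples show that some continuous randomness is needed. For $t_\nu$ likelihoods of location and scatter with $\nu>1$, $N\le1$ for every law.

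## 1. Introduction

Throughout, $\Theta$ is an open subset of $\mathbb R^d$, $\mathcal X$ is a measurable space, and $\psi:\mathcal X\times\Theta\to\mathbb R^d$ is measurable in $x$ and $C^1$ in $\theta$. Values of $\psi$ will be called *scores*. In M-estimation $\psi=\nabla_\theta h$ for a loss function $h$, but here $\psi$ need not be a gradient. Given $x_1,\dots,x_n\in\mathcal X$ and $w\in\mathbb R^n$, let

$$(1)\qquad F_w(\theta):=\sum_{i=1}^n w_i\psi(x_i,\theta),\qquad Z(w):=\{\theta\in\Theta:\ F_w(\theta)=0,\ \det DF_w(\theta)\ne0\}.$$

Points of $Z(w)$ are the *nondegenerate roots*. They are isolated, and $Z(cw)=Z(w)$ for $c>0$. The ordinary estimating equation has $w=\mathbf 1:=(1,\dots,1)$.

**Definitions.** Let $m:=7d$, and assume always that $n\ge m$.

For $0<\tau\le1$, call $W=(W_1,\dots,W_n)$ a vector of *$\tau$-weights* if the $W_i$ are independent, take values in $[1/2,3/2]$, and have densities bounded by $1/\tau$. For example, they may be uniform on $[1-\tau/2,1+\tau/2]$.

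The *subsample weights* $U$ are formed by choosing $I\subset\{1,\dots,n\}$ of size $m$ uniformly at random, taking $(U_i)_{i\in I}$ uniform on the probability simplex, and setting $U_i=0$ for $i\notin I$.

When the $x_i$ are i.i.d. variables $X_i$ with law $P$ and empirical measure $P_n$, the weights are taken independent of them. Then let

$$N:=N(\psi,P):=E\,\#Z(U).$$

This number involves only $7d$ observations and does not depend on $n$.

Dudley [6, Theorem 2] proves consistency of M-estimators from two kinds of hypotheses. One is that the objective functions are uniminimal, having a single relative minimum and connected sublevel sets. The other is a local Glivenko-Cantelli condition, which he verifies by way of VC classes [6, Theorem 3]. For $t$ likelihoods he also shows that there is at most one critical point, whatever the law.

It will be seen that a property of this last kind already gives an inequality of Glivenko-Cantelli type at the estimator, uniformly over all laws, once the weights are slightly perturbed. More generally, any bound on $N$ gives such an inequality. The main fact concerns fixed data.

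**Theorem 1.** *For any $x_1,\dots,x_n$ with $n\ge7d$, any $\tau$-weights $W$, and any Borel function $g\ge0$ on $\Theta$,*

$$(2)\qquad E\sum_{\theta\in Z(W)}g(\theta)\ \le\ \tau^{-d}\Big(\frac nd\Big)^{22d}\,E\sum_{\theta\in Z(U)}g(\theta).$$

The proof is in Sections 2–4. By Carathéodory's theorem, a root for $n$ observations is also a root for $d+1$ of them with suitable weights. That alone has no statistical consequence, since those real weights can encode the whole sample. In (2), the subsample and its weights are drawn without looking at the data.

Taking $g=1$ gives $E\,\#Z(W)\le\tau^{-d}(n/d)^{22d}N$ for i.i.d. data. So if the expected number of nondegenerate roots is finite for $7d$ observations, it grows at most polynomially in $n$ for fixed $\tau$. This is an analogue of the lemma of Sauer [18] and of Vapnik and Chervonenkis [21].

The data themselves can supply the randomness. Let $\Delta_n(\theta)$ be the largest absolute determinant of $d$ of the vectors $\psi(X_i,\theta)$, $i\le n$.

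**Theorem 2.** *Let the $X_i$ be i.i.d. and $N<\infty$. Suppose that for some $r$ and each $\theta\in\Theta$, $\sum_{i=1}^r\psi(X_i,\theta)$ has a density bounded by $\beta(\theta)$, where $\beta$ is finite and continuous. Let $n\ge b:=(7d+1)r$, let $\kappa>0$, and set*

$$Z_n^\kappa:=\{\theta\in Z(\mathbf 1):\ 0<\beta(\theta)\Delta_n(\theta)<\kappa\}.$$

*Then for every measurable $G\ge0$,*

$$(3)\qquad E\sum_{\theta\in Z_n^\kappa}G(X_{b+1},\dots,X_n,\theta)\ \le\ \kappa\Big(\frac nd\Big)^{22d}\,E\sum_{\theta\in Z(U)}G(X_{b+1},\dots,X_n,\theta).$$

This is also proved in Section 4. If, for instance, $|\psi|\le a$ and $\beta$ is constant, take $\kappa>\beta a^d$. Then $Z_n^\kappa$ contains every nondegenerate root of the ordinary equation at which the scores span $\mathbb R^d$.

The sums in (2) and (3) are measurable. Indeed, $x\mapsto\psi(x,\cdot)$ is measurable into the Polish space $C^1(\Theta,\mathbb R^d)$, and nondegenerate roots can be enumerated by Borel functions on that space, by the Lusin-Novikov theorem.

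Write $Pf(\theta):=\int f(x,\theta)\,dP(x)$.

**Theorem 3.** *Let the $X_i$ be i.i.d. $(P)$, $N<\infty$, and $n\ge7d$. Consider either of the following cases:*

(a) *$Z=Z(W)$ for $\tau$-weights $W$, with $\kappa:=\tau^{-d}$ and $b:=0$;*

(b) *$Z=Z_n^\kappa$, with $\kappa$, $b$ and the hypotheses as in Theorem 2.*

*Let $f:\mathcal X\times\Theta\to[0,1]$ be any measurable function, and let $\sigma^2(\theta)$ be the variance of $f(X_1,\theta)$. Then for all $u>0$,*

$$(4)\quad \Pr\Big\{\exists\,\theta\in Z:\ |P_nf(\theta)-Pf(\theta)|>\sigma(\theta)\sqrt{\frac{2u}n}+\frac{u/3+7d+b}{n}\Big\}\le 2\kappa N\Big(\frac nd\Big)^{22d}e^{-u}.$$

*Proof.* Let $G$ be the indicator of

$$\Big|\sum_{i>b}\big(f(X_i,\theta)-Pf(\theta)\big)\Big|>\sigma(\theta)\sqrt{2nu}+u/3+m.$$

On the event in (4), $\sum_{\theta\in Z}G\ge1$. By (2), applied given the data, or by (3), it suffices to show that $E\sum_{\theta\in Z(U)}G\le2Ne^{-u}$.

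Condition on $U$ and on the $m$ observations in its support $I$. This fixes the countable set $Z(U)$, and the other observations are still i.i.d. $(P)$. The terms with $i\in I$ contribute at most $m$ to the absolute value. Bernstein's inequality [2, Theorem 2.10], applied to the remaining terms, bounds the conditional mean of $G$ by $2e^{-u}$ for each $\theta\in Z(U)$. $\square$

**Corollary 4.** *Let $h:\mathcal X\times\Theta\to[0,1]$ be measurable in $x$ and $C^2$ in $\theta$. Let $\psi=\nabla_\theta h$, $N<\infty$ and $n\ge7d$. Let the $W_i$ be i.i.d. uniform on $[1-\frac d{2n},1+\frac d{2n}]$, and for $t>0$ let*

$$(5)\qquad \varepsilon:=\frac{23d\log(n/d)+\log\max(N,1)+t}{n}.$$

*With probability at least $1-4e^{-t}$, every absolute minimizer $\hat\theta$ of $\sum_iW_ih(X_i,\cdot)$ at which the Hessian is nonsingular satisfies*

$$\sqrt{Ph(\hat\theta)}\ \le\ \sqrt{\inf\nolimits_\Theta Ph}+4\sqrt\varepsilon.$$

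*If $Qh$ has at most one critical point for each law $Q$ supported on at most $7d$ points, then $N\le1$, so the bound is uniform over all $P$.*

*Proof.* Apply (4) with $\tau=d/n$, $u=n\varepsilon$ and $\sigma^2\le Ph$. With probability at least $1-2e^{-t}$,

$$|P_nh-Ph|\le\sqrt{2\varepsilon Ph}+\varepsilon\quad\text{on }Z(W).$$

By Bernstein's inequality the same bound holds at a fixed $\theta_*$, with at least the same probability. Since $P_nh(\hat\theta)\le P_nh(\theta_*)+d/n$, we get

$$\Big(\sqrt{Ph(\hat\theta)}-\sqrt{\varepsilon/2}\Big)^2\le\Big(\sqrt{Ph(\theta_*)}+\sqrt{\varepsilon/2}\Big)^2+3\varepsilon.$$

As $\sqrt2+\sqrt3<4$, the result follows on choosing $Ph(\theta_*)$ close enough to the infimum. $\square$

Thus when $\log N=O(d)$, a sample size linear in $d$ gives any fixed accuracy. For fixed $d$, the weights differ from 1 by only $O(1/n)$.

**Remarks.** The conditioning in the proof of Theorem 3 is the sample compression argument of Littlestone and Warmuth [12]. A related argument was used for convex programs by Calafiore and Campi [3]. Exact compression of bounded size is impossible even for the mean under squared loss [5]. Theorem 1 replaces exact reconstruction by domination of measures.

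Karpinski and Macintyre [10] bound VC dimensions by counting components of solution sets. Their count concerns the functions being averaged, whereas in (4) $f$ is unrelated to $\psi$ and merely measurable.

For nonconvex losses, Mei, Bai and Montanari [13] control critical points by uniform convergence of gradients and Hessians. They assume tail and Lipschitz conditions and $n\ge Cd\log d$. Montanari and Saeed [14] count local minima by the Kac-Rice formula in particular high-dimensional models. Under suitable exp-concavity conditions, Puchkin and Zhivotovskiy [16] get excess risk bounds with no logarithmic factor. Whether the logarithm in (5) is needed when $N\le1$ is not settled here.

Dirichlet weights go back to Rubin [17] and Newton and Raftery [15]. Removing worst cases by a small random perturbation is the idea of smoothed analysis [19]. Densities of perturbed minimizers were compared through Jacobians in [4], under strong convexity and bounds on derivatives.

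**Examples.** (i) The factor $(n/d)^{22d}$ in (2) cannot be replaced by anything smaller than $(n/7d)^d$. Let $n/d$ be an integer, and let the $x_i$ be the pairs $(j,l)$ with $1\le j\le d$ and $1\le l\le n/d$. Set

$$\psi((j,l),\theta):=\phi(\theta_j-l)e_j,\qquad \phi(s):=s(1-4s^2)_+^2 .$$

For positive weights there are $(n/d)^d$ nondegenerate roots. A subsample of size $7d$ has at most $7^d$.

(ii) Some continuous randomness is needed in Theorem 3. Let $d=1$ and $\psi(x,\theta)=x-\theta$, so that $N=1$. Let $P$ be uniform on $\{(n+1)^j:1\le j\le2n\}$. The sample mean determines the sample up to order. Let $f(x,\theta)=1$ if $\theta$ is the mean of a sample not containing $x$, and $f=0$ otherwise. At the sample mean, $P_nf=0$ and $Pf\ge1/2$.

(iii) Corollary 4 fails for equal weights. The construction uses caps of a disk, as in Feldman [9], and also makes the minimizer unique. Keep $P$ from (ii), let $\Theta$ be the open unit disk, and put $v_x:=(1,x)$. For distinct unordered samples $S$, the averages $\bar v_S$ have distinct directions $u_S:=\bar v_S/|\bar v_S|$. For small $\alpha>0$ the convex functions

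$$c_S(\theta):=\alpha^{-3}(u_S'\theta-1+\alpha)_+^3$$

have disjoint supports in the disk. Let

$$h(x,\theta):=\sum_{S\not\ni x}c_S(\theta)-\eta\Big(v_x'\theta+\delta\sqrt{1-|\theta|^2}\Big).$$

Each $h(x,\cdot)$ has a positive definite Hessian, so $N\le1$. For small $\delta>0$, the point $\theta_S:=\bar v_S/(|\bar v_S|^2+\delta^2)^{1/2}$ has $c_S(\theta_S)\ge0.9$, and it minimizes the empirical loss of the sample $S$. For small $\eta>0$ we have $-0.01\le h\le1.01$, while $Ph(\theta_S)-Ph(0)\ge0.4$ for every $S$.

## 2. Polynomials on subspaces

In this section and the next, $1\le k\le d$, $A$ is a real $k\times n$ matrix of rank $k$, and $H:=\ker A$. Let $L:=n/d\ge7$.

For a set $I$ of indices, $A_I$ is the submatrix with columns in $I$, and $H_I$ is the set of vectors in $H$ supported in $I$. Call $I$ *spanning* if $A_I$ has rank $k$, and a *basis* if also $|I|=k$. If $B\subset I$ is a basis, the $w_i$ for $i\in I\setminus B$ are coordinates on $H_I$.

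The next lemma finds a vector of $H$ that is sparse and has bounded entries, at which a given polynomial is still large. The bound on the entries is what will keep weights nonnegative.

**Lemma 5.** *Let $J$ be a real homogeneous polynomial of degree $k$, and let $w^0\in H\cap[1/2,3/2]^n$. There is a $\xi\in H$ with at most $4d$ nonzero entries, all in $[-1,1]$, such that*

$$|J(w^0)|\le(9L^{9/2})^d\,|J(\xi)|.$$

*Proof.* We can assume $J(w^0)\ne0$. For $S\subset\{1,\dots,n\}$, let $M(S)$ be the maximum of $|J(v)|e^{-|v|^2}$ over all $v\in\mathbb C^n$ supported in $S$ with $Av=0$ and $\max_j|v_j|\le2$.

*Claim:* If $s:=|S|>4d$ and $M(S)>0$, then for some $i\in S$,

$$M(S\setminus\{i\})\ge(1-4d/s)M(S).$$

Let $v$ attain $M(S)$. Comparing with $\rho v$ as $\rho\uparrow1$ gives $|v|^2\le k/2\le d/2$. So at most $d/2$ indices have $|v_j|>1$. Let $\Pi$ be the orthogonal projection of $\mathbb C^S$ onto the subspace of vectors $z$ that satisfy $Az=0$ and vanish at those indices. Then $\sum_i\Pi_{ii}\ge s-3d/2$. Hence for some $i$ with $\Pi_{ii}>0$,

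$$(6)\qquad \frac{|v_i|^2}{\Pi_{ii}}\le\frac d{2s-3d}<\frac15.$$

Let $z:=\Pi e_i/\sqrt{\Pi_{ii}}$, a unit vector with $z_i=\sqrt{\Pi_{ii}}$. For complex $t$ with $|t|\le1$, the vector $v+tz$ is admissible in the definition of $M(S)$. Consider the entire function

$$\Gamma(t):=\frac{J(v+tz)}{J(v)}\exp\Big(-2t\sum_jz_j\bar v_j\Big).$$

It satisfies

$$|J(v+tz)|e^{-|v+tz|^2}=M(S)\,|\Gamma(t)|\,e^{-|t|^2}.$$

So $|\Gamma(t)|\le e^{|t|^2}$ for $|t|\le1$. Since $\Gamma(0)=1$, this forces $\Gamma'(0)=0$. The maximum principle for $(\Gamma(t)-1)/t^2$ then gives

$$|\Gamma(t)-1|\le(e+1)|t|^2\le4|t|^2\qquad\text{for }|t|\le1.$$

Take $t=-v_i/z_i$, so that $v+tz$ vanishes at $i$. By (6),

$$\frac{M(S\setminus\{i\})}{M(S)}\ge(1-4|t|^2)(1-|t|^2)\ge1-\frac{5d}{2s-3d}\ge1-\frac{4d}s.$$

This proves the Claim.

The vector $L^{-1/2}w^0$ shows that $M(\{1,\dots,n\})\ge L^{-d/2}e^{-9d/4}|J(w^0)|$. Apply the Claim for $s=n,n-1,\dots,4d+1$. We get a complex $v$ with $Av=0$, at most $4d$ nonzero entries, $\max_j|v_j|\le2$, and

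$$|J(v)|\ge\binom n{4d}^{-1}L^{-d/2}e^{-9d/4}|J(w^0)|.$$

For real $\alpha$, the vector $\xi_\alpha:=(e^{\mathrm i\alpha}v+e^{-\mathrm i\alpha}\bar v)/4$ lies in $H\cap[-1,1]^n$. The $k$th Fourier coefficient of $\alpha\mapsto J(\xi_\alpha)$ is $4^{-k}J(v)$. So $|J(\xi_\alpha)|\ge4^{-d}|J(v)|$ for some $\alpha$. Finally, $\binom n{4d}\le(eL/4)^{4d}$ and $4e^{9/4}(e/4)^4<9$. $\square$

Two elementary facts will also be used.

**Lemma 6.** (a) *Let $q$ be a real polynomial in one variable, of degree at most $k$, in which $t^k$ has coefficient $a$. The mean of $|q|$ over any interval of length $\ell$ is at least $|a|(\ell/6)^k$.*

(b) *If a polynomial $J_1$ of degree at most $d$ is not identically 0 on $H$, then it is nonzero at some vector of $H$ with at most $2d$ nonzero entries.*

*Proof.* (a) Integrate $q$ against the $k$th Legendre polynomial of the interval, which is bounded there by 1. The mean of the product is $a\ell^k(k!)^2/(2k+1)!$. By induction, $(k!)^2/(2k+1)!\ge6^{-k}$.

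(b) Write $J_1$ on $H$ in the coordinates outside a basis, and choose a monomial with nonzero coefficient. It involves at most $d$ of these coordinates. Setting the others to 0 leaves a nonzero polynomial. $\square$

## 3. Sections of simplices

**Definitions.** Let $\Delta:=\max_B|\det A_B|$, the maximum over bases. For a spanning set $I$, let $\lambda_I$ be Euclidean volume on $H_I$ divided by $\det(A_IA_I')^{1/2}$. Write $\lambda$ when $I=\{1,\dots,n\}$.

For every basis $B\subset I$, the formula for the volume of a graph gives

$$(7)\qquad d\lambda_I=|\det A_B|^{-1}\prod_{i\in I\setminus B}dw_i.$$

Vaaler [20] proved that every section of $[-1/2,1/2]^n$ by a $j$-dimensional linear subspace has $j$-dimensional volume at least 1. This will be transferred to a set of sparse nonnegative vectors.

**Lemma 7.** *Let $w^0\in H\cap[1/2,3/2]^n$, and let $R_0$ be a set of at most $6d$ indices. There is a spanning set $I\supset R_0$ with $|I|=m$ such that*

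$$K_I:=\Big\{w\in H_I:\ w\ge0,\ \ \sum_iw_i\le 7n/4,\ \ w_i\ge1/4\text{ for }i\in R_0\Big\}$$

*satisfies $\lambda_I(K_I)\ge2^{-m}\binom nd^{-3/2}\Delta^{-1}$.*

*Proof.* Adjoining an index to a set $R$ increases $|R|+\operatorname{rank}A_{R^c}$ by 0 or 1. This number is at most $m$ for $R=R_0$, and equals $n$ when $R$ contains all indices. So we can choose $R\supset R_0$ with $|R|+k'=m$, where $k':=\operatorname{rank}A_{R^c}$.

Let $\mathcal C$ be the family of sets $C\subset R^c$ with $|C|=\operatorname{rank}A_C=k'$. It has at most $\binom nd$ members. Choose $B'\subset R$ of size $k-k'$ such that $B'\cup R^c$ is spanning. Then $B'\cup C$ is a basis for every $C\in\mathcal C$. Let $C_*\in\mathcal C$ maximize $|\det A_{B'\cup C}|$, and call the maximum $\Delta'$.

Let $Q:=w^0+[-1/4,1/4]^n$, and let $Y$ be the projection of $H\cap Q$ on the coordinates in $R\setminus B'$. Then

$$(8)\qquad 2^{k-n}\binom nd^{-1/2}\Delta^{-1}\ \le\ \lambda(H\cap Q)\ \le\ 2^{m-n}\operatorname{vol}(Y)/\Delta'.$$

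The first inequality follows from Vaaler's theorem and the Cauchy-Binet bound $\det AA'\le\binom nd\Delta^2$. The second follows from (7) for the basis $B'\cup C_*$, since the $n-m$ coordinates in $R^c\setminus C_*$ lie in intervals of length $1/2$.

Given $w\in H\cap Q$, minimize $\sum_{i\in R^c}y_i$ subject to $y\ge0$ and $A_{R^c}y=A_{R^c}w_{R^c}$. This linear program has an optimal solution whose support indexes linearly independent columns. That support lies in some $C\in\mathcal C$. Then $(w_R,y)\in K_{R\cup C}$.

Thus $Y$ is covered by the projections of the sets $K_{R\cup C}$, $C\in\mathcal C$, on the coordinates in $R\setminus B'$. By (7) for the bases $B'\cup C$,

$$\sum_{C\in\mathcal C}\lambda_{R\cup C}(K_{R\cup C})\ge\operatorname{vol}(Y)/\Delta'.$$

Take $I=R\cup C$ for the largest term and use (8). $\square$

Let

$$\mathcal S:=\Big\{w\in\mathbb R^n:\ w\ge0,\ \sum_iw_i\le2n\Big\},\qquad c:=\binom nm^{-1}\frac{m!}{(2n)^m}.$$

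Here $c$ is the probability of a given set $I$ of size $m$, times the uniform density on the face of $\mathcal S$ supported in $I$.

**Proposition 8.** *Let $J$ and $w^0$ be as in Lemma 5, and $J_1$ as in Lemma 6(b). There is a spanning set $I$ of size $m$ such that $J_1\ne0$ $\lambda_I$-almost everywhere and*

$$(9)\qquad \frac{|J(w^0)|}{\Delta}\ \le\ \frac12L^{22d}\,c\int_{H_I\cap\mathcal S}|J|\,d\lambda_I.$$

*Proof.* Let $R_0$ be the union of the supports of the vector $\xi$ from Lemma 5 and the vector from Lemma 6(b). Take $I$ from Lemma 7. Then $J_1$ is a nonzero polynomial on $H_I$, so its zero set there is null.

For $|t|\le1/4$ we have $K_I+t\xi\subset H_I\cap\mathcal S$. The coefficient of $t^k$ in $J(w+t\xi)$ is $J(\xi)$. By translation invariance of $\lambda_I$ and Lemma 6(a),

$$\int_{H_I\cap\mathcal S}|J|\,d\lambda_I\ \ge\ \int_{K_I}2\int_{-1/4}^{1/4}|J(w+t\xi)|\,dt\,d\lambda_I(w)\ \ge\ 12^{-d}|J(\xi)|\,\lambda_I(K_I).$$

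Also $\binom nd\le(eL)^d$ and $1/c\le(2e^2L^2/49)^{7d}$. So by Lemmas 5 and 7, (9) holds with $\frac12L^{22d}$ replaced by

$$\Big[9L^{9/2}\cdot12\cdot2^7(eL)^{3/2}\cdot(2e^2L^2/49)^7\Big]^d\le(15L^{20})^d.$$

This is at most $\frac12L^{22d}$ because $L^2\ge49$. $\square$

## 4. Counting roots

The following form of the Kac-Rice formula, cf. [1], links roots to the integrals of Section 3. Let $\Omega\subset\mathbb R^k$ be open, and let $A(z)$ be a $k\times n$ matrix depending $C^1$ on $z\in\Omega$. Set

$$J_z(w):=\det D_z\big(A(z)w\big).$$

This is a homogeneous polynomial of degree $k$ in $w$. The objects $H_I$, $\lambda_I$ and $\Delta$ now depend on $z$.

**Lemma 9.** *Let $\Omega_I$ be the set of $z$ for which $I$ is spanning. For Borel $\Phi\ge0$,*

$$\int_{\mathbb R^I}\ \sum_{z\in\Omega_I:\ A(z)w=0}\Phi(w,z)\,dw=\int_{\Omega_I}\int_{H_I}\Phi(w,z)\,|J_z(w)|\,d\lambda_I(w)\,dz.$$

*Proof.* Divide $\Omega_I$ into Borel sets on each of which a fixed $B\subset I$ is a basis. Fix $y=w_{I\setminus B}$. Then $A(z)w=0$ means that

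$$w_B=-A_B(z)^{-1}A_{I\setminus B}(z)y.$$

As a function of $z$, the right side has absolute Jacobian $|J_z(w)|/|\det A_B(z)|$. Apply the area formula [8, 3.2.5] to this function, integrate over $y$, and use (7). $\square$

Roots do not change when the weights are rescaled. So in this section, given its support $I$, $U$ can be taken uniform on the face of $\mathcal S$ supported in $I$. Let $\Psi(\theta)$ be the $d\times n$ matrix with columns $\psi(x_i,\theta)$.

*Proof of Theorem 1.* For $0\le k\le d$, let $\Theta_k$ be the set of $\theta\in\bigcup_{w\in\mathbb R^n}Z(w)$ at which $\Psi(\theta)$ has rank $k$. The union is $\sigma$-compact, so each $\Theta_k$ is Borel. It suffices to prove (2) on each set of a countable Borel partition of each $\Theta_k$.

Let $k=0$. Every $F_w$ vanishes on $\Theta_0$, and each point of $\Theta_0$ is an isolated zero of some $F_w$. So $\Theta_0$ is countable. For $\theta\in\Theta_0$, $w\mapsto\det DF_w(\theta)$ is a nonzero homogeneous polynomial of degree $d$. If the support of $U$ contains the variables of one of its monomials, then $\theta\in Z(U)$ almost surely. Hence

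$$\Pr(\theta\in Z(U))\ge\binom nm^{-1}\ge L^{-22d},$$

which gives (2) on $\Theta_0$.

Now let $k\ge1$. We first show that $\Theta_k$ lies locally in a $k$-dimensional manifold. Let $\theta_0\in\Theta_k\cap Z(w^*)$. Choose $k$ rows, and a set $B_0$ of $k$ columns, giving a nonzero minor of $\Psi(\theta_0)$. Let $\tilde\Psi$ consist of these rows of $\Psi$.

By the implicit function theorem, for $w$ near $w^*$ the function $F_w$ has exactly one root $T(w)$ in a fixed neighborhood of $\theta_0$, and $T$ is $C^1$. Put $\gamma(z):=T(w^*+z)$ for $z$ in a small ball $\Omega\subset\mathbb R^{B_0}$ about 0. The derivative

$$D\gamma(0)=-DF_{w^*}(\theta_0)^{-1}\Psi_{B_0}(\theta_0)$$

has rank $k$, so we can assume that $\gamma$ is one-to-one.

For $\theta\in\Theta_k$ near $\theta_0$ we have $\ker\Psi(\theta)=\ker\tilde\Psi(\theta)$. This kernel contains $w^*+z$ for the small vector $z=-\tilde\Psi_{B_0}(\theta)^{-1}\tilde\Psi(\theta)w^*$. Hence $\theta=\gamma(z)$.

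By Lindelöf's theorem we can therefore assume that $g$ vanishes outside a Borel set $V\subset\Theta_k\cap\gamma(\Omega)$ on which $\ker\Psi=\ker\tilde\Psi$. Let $A(z):=\tilde\Psi(\gamma(z))$. Let $\rho$ be the product density of $W$, with factors bounded by $1/\tau$ and vanishing outside $[1/2,3/2]$. By Lemma 9,

$$(10)\qquad E\sum_{\theta\in Z(W)}g(\theta)\le\int_{\gamma^{-1}(V)}g(\gamma(z))\int_H\rho\,|J_z|\,d\lambda\,dz.$$

Fix $z\in\gamma^{-1}(V)$. Formula (7), for a basis attaining $\Delta$, gives $\int_H\rho\,d\lambda\le\tau^{-d}/\Delta$. If $H$ misses $[1/2,3/2]^n$, the inner integral in (10) is 0. Otherwise let $w^0$ maximize $|J_z|$ on the intersection.

The polynomial $J_1(w):=\det DF_w(\gamma(z))$ is not identically 0 on $H$, by the definition of $\Theta_k$. So Proposition 8 gives

$$\int_H\rho\,|J_z|\,d\lambda\ \le\ \tau^{-d}L^{22d}\sum_I c\int_{H_I\cap\mathcal S}1_{\{J_1\ne0\}}|J_z|\,d\lambda_I,$$

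where the sum is over spanning sets of size $m$.

Insert this in (10) and apply Lemma 9 for each $I$. The result is at most $\tau^{-d}L^{22d}$ times the expected sum of $g(\gamma(z))$ over those $z\in\gamma^{-1}(V)$ with $A(z)U=0$ and $\det DF_U(\gamma(z))\ne0$. These $\gamma(z)$ are distinct points of $Z(U)$, which proves (2). $\square$

**Remark.** Suppose $\psi(x,\cdot)$ is only locally Lipschitz, as for Huber's score. Then (2) still holds if $Z(w)$ is redefined as the set of all roots at which the vectors $w_i\psi(x_i,\theta)$ span $\mathbb R^d$. In the proof take $k=d$, $\gamma$ the identity, and $J_1=1$. The area formula applies to locally Lipschitz maps.

*Proof of Theorem 2.* Take $k=d$, $z=\theta$ and $A=\Psi$, so that $J_\theta(w)=\det DF_w(\theta)$. For $|I|=m$ let

$$q_I(\theta):=c\int_{H_I\cap\mathcal S}|J_\theta|\,d\lambda_I$$

if $I$ is spanning, and $q_I(\theta):=0$ otherwise. This depends on the data only through the $X_i$ with $i\in I$. By Lemma 9, for fixed data and any open $O\subset\Theta$,

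$$(11)\qquad \sum_I\int_Oq_I(\theta)\,d\theta\le E_U\,\#(Z(U)\cap O).$$

For $\delta>0$, let $O_\delta$ be the random open set of $\theta\in O$ at which:

- $\Delta_n(\theta)>\delta$ and $\beta(\theta)\Delta_n(\theta)<\kappa$;
- $|J_\theta(\mathbf 1)|>\delta$;
- all the $\psi(X_i,\theta)$ and their first derivatives have norm less than $1/\delta$.

By the inverse function theorem,

$$(12)\qquad \#(Z_n^\kappa\cap O_\delta)\le\liminf_{\eta\downarrow0}\ (2\eta)^{-d}\int_{O_\delta}1\{|F_{\mathbf 1}(\theta)|_\infty\le\eta\}\,|J_\theta(\mathbf 1)|\,d\theta.$$

Let $\theta\in O_\delta$ satisfy $|F_{\mathbf 1}(\theta)|_\infty\le\eta$, and take a basis $B$ attaining $\Delta_n(\theta)$. Subtracting $\Psi_B(\theta)^{-1}F_{\mathbf 1}(\theta)$ from the entries of $\mathbf 1$ indexed by $B$ gives a vector $w^0\in H$.

If $\eta$ is small enough, depending only on $\delta$, $n$ and $d$, then $w^0\in[1/2,3/2]^n$ and $|J_\theta(\mathbf 1)|\le2|J_\theta(w^0)|$. Proposition 8 with $J_1=1$ then gives

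$$(13)\qquad |J_\theta(\mathbf 1)|\le L^{22d}\,\frac{\kappa}{\beta(\theta)}\sum_Iq_I(\theta).$$

Let $E'$ denote expectation given $X_{b+1},\dots,X_n$. Divide the first $b$ indices into $m+1$ blocks of size $r$. Each $I$ misses one of the blocks. Integrating first over that block and using the density bound, we get

$$E'\big[q_I(\theta)\,1\{|F_{\mathbf 1}(\theta)|_\infty\le\eta\}\big]\le(2\eta)^d\beta(\theta)\,E'q_I(\theta).$$

Combine this with (11), (12), (13) and Fatou's lemma, and let $\delta\downarrow0$. For every open $O$,

$$E'\,\#(Z_n^\kappa\cap O)\le\kappa L^{22d}\,E'\,\#(Z(U)\cap O).$$

Both sides are measures as functions of $O$. Since $N<\infty$, the one on the right is almost surely finite, and so outer regular. The inequality therefore extends to all Borel sets. Integrate $G(X_{b+1},\dots,X_n,\cdot)$ and take expectations to get (3). $\square$

## 5. The $t$ functionals

Let $\mathcal X=\mathbb R^p$ and $\nu>1$. Let $\Theta$ consist of the pairs $(\mu,\Sigma)$ with $\mu\in\mathbb R^p$ and $\Sigma$ symmetric and positive definite, so that $d=p(p+3)/2$. Let

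$$h(x,(\mu,\Sigma)):=\frac12\log\det\Sigma+\frac{\nu+p}2\log\Big(1+\frac{(x-\mu)'\Sigma^{-1}(x-\mu)}{\nu}\Big).$$

Let $\mathcal V$ be the set of laws that give mass less than $(\nu+q)/(\nu+p)$ to every affine subspace of dimension $q<p$.

The following facts are known from Kent and Tyler [11], Dudley [6, Proposition 7, Theorem 12 and its proof, Lemma 14], and Dudley, Sidenko and Wang [7]. For a finitely supported law $Q$, the function $Qh$ has a critical point if and only if $Q\in\mathcal V$. That point is unique, is the absolute minimizer, and has a positive definite Hessian. It is the $t_\nu$ functional $(\mu_\nu,\Sigma_\nu)(Q)$.

**Corollary 10.** *Let $P$ be any law on $\mathbb R^p$, let $n\ge7d$, and take $W$ as in Corollary 4. Put $\tilde P_n:=\sum_iW_i\delta_{X_i}/\sum_iW_i$. Let $f:\mathbb R^p\times\Theta\to[0,1]$ be measurable, and let $\varepsilon:=(23d\log(n/d)+t)/n$ with $t>0$. With probability at least $1-2e^{-t}$, either $\tilde P_n\notin\mathcal V$, or $\hat\theta:=(\mu_\nu,\Sigma_\nu)(\tilde P_n)$ satisfies*

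$$|P_nf(\hat\theta)-Pf(\hat\theta)|\le\sigma(\hat\theta)\sqrt{2\varepsilon}+\varepsilon.$$

*Proof.* By the facts just recalled, $N\le1$, and $\hat\theta\in Z(W)$ whenever $\tilde P_n\in\mathcal V$. Apply Theorem 3(a) with $\tau=d/n$ and $u=n\varepsilon$. $\square$

For each value of the weights, $\hat\theta$ is affinely equivariant. The total variation distance from $\tilde P_n$ to $P_n$ is $O(1/n)$. So if $P\in\mathcal V$, smoothness of the functional [6, Theorem 15(d)] shows that $\hat\theta$ differs from the ordinary $t_\nu$ estimator by $O(1/n)$ almost surely. The two estimators thus have the same normal limit.
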